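# Lagrangean Subproblems Suffice for Zero-One Optimization with Centered Gaussian Data, a Few Side Constraints and Most Right Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be any subset of $\{0,1\}^n$ over which linear functions can be minimized. Impose a fixed number of linear side constraints, and let the costs and constraint coefficients be independent standard normal variables. We prove that a randomized search finds the exact constrained optimum with $\exp((\log n/\varepsilon)^{O(1)})$ linear minimizations over $X$. This holds with high probability over the data, for all but a fraction $\varepsilon$ of the right hand sides in any cube whose side is at least $\varepsilon$ times the Gaussian width of $X$. The search does not certify optimality. With nonzero means, exponentially many minimizations may be necessary.

## 1. Introduction

This paper asks whether the ability to solve Lagrangean subproblems is enough, by itself, to make a discrete optimization problem easy on random data. We study the linear zero-one case of the general problem of Fisher and Shapiro [9]:

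$$v(b)=\min\{fx:\ Ax\le b,\ x\in X\},\tag{1.1}$$

where $X\subseteq\{0,1\}^n$ and $A$ has $m$ rows. The set $X$ is known only through an *oracle*, which returns a minimizer over $X$ of any linear function. One call evaluates the Lagrangean

$$L(u)=-ub+\min_{x\in X}(f+uA)x,\qquad u\ge0 .$$

Fisher and Shapiro proposed such calls as a general means of organizing an efficient search for the optimum. The probabilistic results supporting this proposal, reviewed in Section 2, need special structure in $X$ or a stronger subroutine. We show that for centered Gaussian data neither is needed.

Let $\xi$ be a standard normal vector in $R^n$, and let $W(Z)=E\max_{z\in Z}\xi z$ be the Gaussian width of a set $Z$. The expected range of a standard normal row over $X$ is $2W(X)$, so $W(X)$ is the natural unit for $b$.

**Theorem 1.1.** *For each $m$ there are constants $C,n_0$ and a randomized algorithm with the following property. Let $n\ge n_0$ and $n^{-1/2}\le\varepsilon\le1$. Let $X\subseteq\{0,1\}^n$ have at least two points, and let the entries of $f$ and $A$ be independent standard normal variables. With probability at least $1-1/n$ over $(f,A)$, the following holds in every axis-parallel cube in $R^m$ of side at least $\varepsilon W(X)$. For all $b$ outside a fraction $\varepsilon$ of its volume, if (1.1) is feasible, the algorithm returns an optimal solution with probability at least $1-2^{-n}$.*

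*The algorithm makes at most $\exp((\log n/\varepsilon)^C)$ oracle calls. It uses polynomially many real arithmetic operations and random draws per call.*

For $\varepsilon=1/\log n$ the bound is quasi-polynomial and the exceptional fraction tends to zero.

The proof does not estimate the duality gap. We show instead that the optimum has a suitable multiplier vector for each scale of Hamming distance. With that vector, a perturbed Lagrangean minimization has a useful chance of reducing the distance to the optimum.

Section 2 gives examples and shows that some assumption on the means is necessary. Section 3 collects properties of a measure of the size of a set. Section 4 states the algorithm and derives Theorem 1.1 from a structure theorem. The last three sections prove the structure theorem: Section 5 treats one random row, Section 6 the dependence on the right hand side, and Section 7 the multipliers.

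## 2. Examples of Discrete Problems with Random Data

### 2.1 Zero-One Integer Programs

For $X=\{0,1\}^n$ and fixed $m$, Dyer and Frieze [7] gave a polynomial algorithm for random packing problems. Dey, Dubey and Molinaro [5] proved that branch and bound is polynomial on such problems. Gaussian and other centered data were treated by Borst, Dadush, Huiberts and Tiwari [2] and by Borst, Dadush and Mikulincer [3]. Dey, Molinaro and Xu [6] analyze dual decomposition for random two-stage packing problems. These arguments use the product structure of the feasible set. Our model for $(f,A)$ is that of [2], with the cube replaced by an arbitrary subset.

### 2.2 Problems with Pseudopolynomial Algorithms

Beier and Vöcking [1] and Röglin and Vöcking [15] convert a pseudopolynomial algorithm for the *constrained* problem into an algorithm that is polynomial on random data. Where such an algorithm exists, their results are stronger than Theorem 1.1. For general $X$ the expected number of Pareto optimal points is polynomial (see Moitra and O'Donnell [12]), but this count gives no method for finding them.

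### 2.3 Precedence Networks and Other Sets

Let $X$ be the family of closed sets of a precedence network. The oracle is a minimum cut computation (Picard [14]). With one side constraint the problem is strongly NP-hard (Johnson and Niemi [10]), so no pseudopolynomial algorithm is expected. Theorem 1.1 gives a quasi-polynomial algorithm in our model for every network.

The theorem applies equally to $s$–$t$ cuts, common bases of two matroids, and stable sets of perfect graphs. If all points of $X$ have the same number of ones, each row may have an arbitrary common mean, since this only translates the objective and $b$.

### 2.4 An Example with Nonzero Means

The following uses the standard device of hiding one point from the oracle.

**Proposition 2.1.** *Let $m=1$, let $n$ be a large multiple of 20, and let $12n\le b\le16n$. Let the entries of $f$ and $A$ be independent normal variables of variance 1, with means $-20$ and $20$ respectively. There is a constant $\gamma>0$ such that every algorithm making at most $e^{\gamma n}$ calls succeeds with probability at most $e^{-\gamma n}$ for some $X$ and some oracle for $X$.*

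Proof: Let $X_0$ consist of the points with at most $n/10$ or at least $9n/10$ ones. Let $X=X_0\cup\{x^\circ\}$, with $x^\circ$ uniform in $\{0,1\}^n$. Except with exponentially small probability, the noise in each row has $\ell_1$-norm at most $n$, and $x^\circ$ has between $.45n$ and $.55n$ ones. Then $x^\circ$ is the unique optimum.

Let the oracle answer as for $X_0$ unless $x^\circ$ is strictly better. Fix a query $g$. Let $H$ index its $n/20$ largest entries in absolute value. Let $s$ and $t$ be the sum and maximum of the remaining absolute values. The convex hull of $X_0$ contains every point that is chosen optimally on $H$ and has its other coordinates in $[.475,.525]$. Thus $x^\circ$ cannot be strictly better if $t=0$.

Suppose $t>0$. Except with exponentially small probability, $x^\circ$ loses at least $tn/60$ on $H$. To be better it must then gain $tn/60+s/40$ over its mean on the other coordinates. Their squared coefficients sum to at most $ts$, so Hoeffding's inequality bounds this probability by $e^{-\Omega(n)}$. A union bound over the queries made against $X_0$ finishes the proof. ∎

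## 3. Properties of the Wills Functional

Write $|\cdot|$ for the Euclidean norm and $B(x,D)=\{z:|z-x|^2\le D\}$. For zero-one points, $|z-x|^2=\|z-x\|_1$. Hence *squared* distances obey the triangle inequality. Also

$$0\le(z-c)(z'-c)\le\min(|z-c|^2,|z'-c|^2).\tag{3.1}$$

Let $\varphi_\sigma$ be the density of $\sigma\xi$. For a finite set $Z$ define

$$S_\sigma(Z)=\log\int\max_{z\in Z}\varphi_\sigma(y-z)\,dy,\qquad S_\sigma(\emptyset)=-\infty .$$

This is the logarithm of the Wills functional, in the form studied by Vitale [16] and Mourtada [13]. For any $x$, the substitution $y=x+\sigma\xi$ gives

$$e^{S_\sigma(Z)}=E\exp\max_{z\in Z}\Big[\frac{\xi(z-x)}\sigma-\frac{|z-x|^2}{2\sigma^2}\Big].\tag{3.2}$$

Let $\zeta$ be another standard normal vector. Call $c\in Z$ a *winner in $Z$* if

$$\zeta(z-c)\le|z-c|^2/(2\sigma)\quad\text{for all }z\in Z,$$

that is, if $c$ is nearest to $c+\sigma\zeta$. Splitting the integral according to the nearest point shows that $e^{S_\sigma(Z)}$ is the expected number of winners.

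**Lemma 3.1.**

*(a) The function $e^{S_\sigma(Z)}$ is monotone and subadditive in $Z$, nonincreasing in $\sigma$, and at most $|Z|$.*

*(b) $S_\sigma(Z)\le W(Z)/\sigma$. If $Z\subseteq B(x,D)$, then $W(Z)\le\sigma S_\sigma(Z)+D/(2\sigma)$.*

*(c) Suppose $S_\sigma(Z)\le k$, with $k\ge1$. Then $Z$ is covered by at most $2e^k$ balls $B(x,64k\sigma^2)$ with $x\in Z$. Moreover $S_{\sigma/N}(Z)\le35kN$ for $N\ge1$, and $S_\sigma((Z+Z)/2)\le37k$.*

Proof: In (a), monotonicity in $\sigma$ follows by writing the wider density as a convolution. The other claims are immediate.

The first inequality of (b) is McMullen's inequality [11], in the Gaussian form of [16]. The second is Jensen's inequality in (3.2).

For (c), suppose $Z$ contains $\lfloor2e^k\rfloor+1$ points at mutual squared distances above $64k\sigma^2$. Each is a winner among them with probability at least $1-3e^ke^{-8k}\ge1/2$. This contradicts $S_\sigma(Z)\le k$, so a maximal separated set gives the cover. By (b), each piece has width at most $33k\sigma$. The last two claims follow from subadditivity and McMullen's inequality. ∎

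**Conventions.** Put $\ell=\lceil\log^2n\rceil$, and let $M$ be the least power of two that is at least $\ell^2/\varepsilon$. Thus $M\le n$ for large $n$.

We write $\alpha\lesssim\beta$ if $\alpha\le M^C\beta$, and $\alpha\approx\beta$ if also $\beta\lesssim\alpha$. An exponent in a conclusion depends only on $m$ and on the exponents of $M$ in the hypotheses.

A set is *$\sigma$-sparse* if $S_\sigma\lesssim1$. By Lemma 3.1, it is then $\sigma'$-sparse for every $\sigma'\gtrsim\sigma$. A union of $n^{O(1)}$ such sets is also $\sigma$-sparse.

Put $W=W(X)$ and $\sigma_j=M^j$. Define $J$ by $\sigma_J\le W/M<\sigma_{J+1}$. Since $1\le\operatorname{diam}X<3W$ and $W\le n$, we have $-2\le J\le\log_Mn$.

"With high probability" means with failure probability at most $n^{O(1)}e^{-\ell}$.

## 4. Proximal Search Algorithm for the Primal Problem

Let $U$ be a grid in $[0,M^3]^m$ with sufficiently small inverse polynomial mesh. Put $\tau_j=\sigma_j/M^{C_0}$, where $C_0$ is a large constant.

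STEP 1: Obtain any $y\in X$ from the oracle. Set $j=\lceil\log_Mn\rceil$.

STEP 2: Choose $u$ uniformly from $U$, and $\lambda$ uniformly from the powers of two in $[n^{-C_0},n^{C_0}]$. Draw $\xi$.

STEP 3: Replace $y$ by a minimizer over $z\in X$ of

$$\frac{(f+uA)z}{|(1,u)|}+2\lambda\,|z-y-\tau_j\xi|^2 .$$

This function is affine on $\{0,1\}^n$, so one oracle call suffices. Decrease $j$ by one, and return to Step 2 if $j\ge-2$.

STEP 4: If $y$ is feasible and better than the incumbent, make it the incumbent. Start again.

Distance terms of this kind are familiar in integer programming heuristics (for example, Fischetti and Monaci [8]). Our analysis rests on the next result, which is proved in Section 7.

**Theorem 4.1.** *Under the assumptions of Theorem 1.1, the following holds with high probability. In every cube of side at least $\varepsilon W$, exclude a suitable fraction $\varepsilon$ of the vectors $b$. Let $x^*$ be optimal for any remaining feasible $b$.*

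*For each $-2\le j\le J$ there are $u\in U$ and a power of two $\lambda$, with $1/n\le\lambda\lesssim1/\sigma_j$, such that $a=(f+uA)/|(1,u)|$ satisfies*

$$a(z-x^*)\ge-\lambda\max(|z-x^*|^2,\sigma_j^2)\qquad(z\in X),\tag{4.1}$$

$$W\big(\{z\in X\cap B(x^*,T):a(z-x^*)\le\lambda T\}\big)\lesssim T/\sigma_j\qquad(T\ge\sigma_j^2).\tag{4.2}$$

Proof of Theorem 1.1: Consider Step 3 for some $j\le J$, with $|y-x^*|\le3M^2\sigma_j$. This inequality is automatic for $j=J$. With probability $n^{-O(1)}$, Step 2 selects the pair $(u,\lambda)$ of Theorem 4.1.

First suppose $y=x^*$. With $\delta=z-x^*$, the objective at $z$ exceeds that at $x^*$ by

$$a\delta+2\lambda|\delta|^2-4\lambda\tau_j\,\xi\delta .$$

If $|\delta|\ge\sigma_j$, then (4.1) shows that the first two terms sum to at least $\lambda T(\delta)$, where $T(\delta)=\max(|\delta|^2,a\delta/\lambda)$.

Divide these points into $O(\log n)$ classes $T/2\le T(\delta)\le T$. By (4.2) and Markov's inequality, a given class contains a minimizer with probability $\lesssim\tau_j/\sigma_j$. For large $C_0$, the new point is therefore at distance less than $\sigma_j$ from $x^*$ with probability at least $1/2$.

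A general $y$ translates $\xi$ by a vector of length $r=|y-x^*|/\tau_j\lesssim1$. By the Cauchy–Schwarz inequality, the same conclusion then has probability at least $e^{-r^2}/4$.

Success at stage $j$ supplies the hypothesis for stage $j-1$. Success at the last stage gives $y=x^*$, since $\sigma_{-2}<1$. One pass thus finds $x^*$ with probability at least $\exp(-M^{O(1)})$. Repetition proves the theorem. ∎

## 5. Shift Method for a Single Random Row

In this section $Y\subseteq\{0,1\}^n$ is fixed and $a$ is a standard normal row. We may assume $\|a\|_1\le n^2$. The auxiliary Gaussian variables $\xi,\zeta$ are independent of $a$ and of each other. Scale parameters are fixed in advance and lie between $n^{-O(1)}$ and $n^{O(1)}$. Ties are broken by a fixed order.

We must examine $a$ near points which themselves depend on $a$. A union bound over all points would cost too much. We use short lists of points which survive small changes in $a$.

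A *list of weight $k$* assigns to $(a,\zeta)$ a set $\mathcal C(a,\zeta)\subseteq\{0,1\}^n$, with $E_\zeta|\mathcal C(a,\zeta)|\le e^k$ for every $a$. Here $\zeta$ may consist of several independent vectors.

**Lemma 5.1.** *Fix a list of weight $k$, real numbers $\lambda,\mu$, and a rule $R(c,\zeta,a,\xi)$ with values in $\{0,1\}^n$. For a pair $(c,z)$ put*

$$\delta=z-c,\qquad a'=a-\lambda\delta,\qquad\xi'=\xi-\mu\delta .$$

*Call the pair* stable *if $c\in\mathcal C(a',\zeta)$ and $R(c,\zeta,a',\xi')=z$. Except with probability $e^{-\ell}$ over $a$,*

$$E_{\xi,\zeta}\sum_{(c,z)\ \mathrm{stable}}\exp\Big(\lambda a\delta+\mu\xi\delta-\tfrac12(\lambda^2+\mu^2)|\delta|^2\Big)\le e^{k+\ell}.\tag{5.1}$$

Proof: Take the expectation over $a$ as well. In each term the exponential is the density ratio for the translation $(a,\xi)\mapsto(a',\xi')$. After this change of variables, each listed $c$ contributes exactly one $z$. The expectation is therefore at most $e^k$, and Markov's inequality applies. ∎

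### 5.1 Anchors

For $c\in Y$ let $Y_c=\{z\in Y:|a(z-c)|\le e^{-\ell}\}$. The *standard list* for $(Y,\sigma,k)$ consists of those $c$ which are winners in $Y_c$ and satisfy $S_\sigma(Y_c)\le k$. It is taken to be empty if $\|a\|_1>e^\ell$.

This list has weight $k+3\ell$. To see this, divide the range of $az$ into at most $e^{3\ell}$ intervals of length $e^{-\ell}$. If an interval contains a listed point, then its points form a set with $S_\sigma\le k$. Every listed point in the interval is a winner in that set.

**Lemma 5.2.** *Let $D\gtrsim\sigma^2$ and $\Lambda_-,\Lambda_+>0$. There is a list of weight $\lesssim1$ with the following property. Suppose $x\in Y$ and the window*

$$\{z\in Y:-4\Lambda_-\le a(z-x)\le4\Lambda_+\}$$

*is $\sigma$-sparse. Then, with probability at least $1/2$ over $\zeta$, some $c\in Y\cap B(x,D)$ with $-\Lambda_-\le a(c-x)\le\Lambda_+$ belongs to $\mathcal C(a-s,\zeta)$ for every vector $s$ satisfying*

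$$-\Lambda_-\min(1,|z-c|^2/D)\le s(z-c)\le\Lambda_+\min(1,|z-c|^2/D)\quad(z\in\{0,1\}^n).\tag{5.2}$$

Proof: By Lemma 3.1(c), we may decrease $\sigma$ by a power of $M$ so that the window has $S_\sigma\le k$, where $1\le k\lesssim1$ and $64k\sigma^2\le D$. Use the standard list for $(Y,\sigma,k)$. Put

$$\omega(z)=8k\max\{a(z-x)/\Lambda_+,\ -a(z-x)/\Lambda_-\},$$

and let $c$ maximize

$$\zeta(z-x)/\sigma-|z-x|^2/(4\sigma^2)-\omega(z)$$

over the window. Comparison with $z=x$ gives

$$\frac{|c-x|^2}{8\sigma^2}+\omega(c)\le\max_z\Big[\frac{\zeta(z-x)}\sigma-\frac{|z-x|^2}{8\sigma^2}\Big].$$

By (3.2), the right side has mean at most $4S_{4\sigma}\le4k$. With probability at least $1/2$ it is at most $8k$. This gives the stated bounds on $c$.

Now let $z=c+\delta\in Y$, with $\delta\ne0$ and $|(a-s)\delta|\le e^{-\ell}$. By (5.2), $z$ is in the window. Since $|\delta|\ge1$,

$$\omega(z)-\omega(c)\le\frac{8k|\delta|^2}D+\frac{8ke^{-\ell}}{\min(\Lambda_-,\Lambda_+)}\le\frac{|\delta|^2}{4\sigma^2}.$$

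The choice of $c$ and the triangle inequality for squared distances give $\zeta\delta/\sigma\le|\delta|^2/(2\sigma^2)$. Hence $c\in\mathcal C(a-s,\zeta)$. ∎

For a given list, say that $x$ is *$(D,\Lambda)$-anchored* if the following has probability at least $1/4$ over $\zeta$. Some $c\in B(x,D)$ with $ac\le ax+\Lambda$ belongs to $\mathcal C(a-s,\zeta)$ whenever

$$\|s\|_1\le\Lambda,\qquad\|s\|_\infty\le\Lambda/D .$$

Lemma 5.2 with $\Lambda_-=\Lambda_+=\Lambda$ provides such anchors.

### 5.2 Consequences of a Sparse Window

**Lemma 5.3.** *Let $\Lambda\lesssim\sigma$ and $\eta>0$. With high probability, whenever $x\in Y$ and $\{z\in Y:-\eta\le a(z-x)\le4\Lambda\}$ is $\sigma$-sparse,*

$$a(z-x)\lesssim\max(|z-x|^2,\sigma^2)/\Lambda\qquad\text{for all }z\in Y.$$

Proof: It suffices to treat $z\in B(x,T)$ for each power of two $T\ge\sigma^2$, up to the first that exceeds $n$. Apply Lemma 5.2 with $D=T$, $\Lambda_-=\eta/4$ and $\Lambda_+=\Lambda$. For the resulting $c$, put

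$$F=\{z\in Y\cap B(c,2T):a(z-c)\ge0\},\qquad H=\max_{z\in F}a(z-c).$$

If the claim fails, then $H\ge M^CT/\Lambda$, with $C$ as large as we wish.

Write $\delta=z-c$. The set $N=\{z\in F:a\delta\le\Lambda\}$ is $\sigma$-sparse, so $W(N)\lesssim T/\Lambda$. With probability at least $1/4$ over $\xi$, we therefore have both $\max_N\xi\delta<H/8$ and $\xi\delta\ge0$ at a fixed point attaining $H$.

Let $z$ maximize $(\xi-\beta a)\delta$ on $F$, with $\beta$ chosen as follows.

Case one: $\max_F\xi\delta\le H/4$. Take $\beta=-1$. Then $(\xi+a)\delta\ge H$, so $a\delta\ge3H/4$ and $(a+\beta\xi)\delta\ge H/2$.

Case two: $\max_F\xi\delta>H/4$. Take $\beta=1/8$. Then $\xi\delta\ge H/8$ and $(a+\beta\xi)\delta\ge H/64$.

In both cases $z\notin N$. Take $\lambda=\Lambda/(2T)$ and $\mu=\beta\lambda$. By (3.1), the vector $s=\lambda\delta$ satisfies (5.2).

Let the rule maximize $(\xi'-\beta a')z'$ over those $z'\in Y\cap B(c,2T)$ with $a'(z'-c)\ge0$. This set is contained in $F$ by (3.1), and it contains $z$ because $z\notin N$. Since $\xi'-\beta a'=\xi-\beta a$, the pair $(c,z)$ is stable.

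Its exponent in (5.1) is at least $\lambda H/64-2\lambda^2T$, where $\lambda H\ge M^C/2$ and $\lambda^2T\lesssim1$. For large $C$, this contradicts Lemma 5.1 for one of the two values of $\beta$. ∎

**Lemma 5.4.** *Fix a list of weight $\lesssim1$ and numbers $D,\Lambda,\sigma$. Put $\lambda=\Lambda/(8D)$, and assume $\Lambda\lesssim\sqrt D$ and $\lambda\sigma\lesssim1$. With high probability the following holds.*

*Let $x\in Y$ be $(D,\Lambda)$-anchored, let $0\le\lambda_1\le\lambda$, and put*

$$\rho(z)=a(z-x)+\lambda_1|z-x|^2 .$$

*If $H\ge0$ and $\rho\ge-H$ on $Y\cap B(x,3D)$, then*

$$S_\sigma\big(\{z\in Y\cap B(x,D):\rho(z)\le H\}\big)\lesssim1+\frac H{\lambda\sigma^2}.$$

Proof: Let $c$ be an anchor, let $B=Y\cap B(c,2D)$, and let $Z\subseteq B$ be the set in the conclusion. Call $z\in B$ *fixed for $\xi$* if

$$\lambda\sigma\,\xi d-ad<2\lambda|d|^2\quad\text{whenever }z+d\in B,\ d\ne0.\tag{5.3}$$

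We first bound the expected number of fixed points from below. Let $z(\xi)$ maximize

$$\frac{\xi(z-x)}\sigma-\frac{|z-x|^2}{2\sigma^2}-\frac{\rho(z)}{\lambda\sigma^2}$$

over $B$. Since $\rho(z+d)-\rho(z)\le ad+\lambda|d|^2$, the point $z(\xi)$ is fixed for $\xi-(z(\xi)-x)/\sigma$. Change variables separately for each value of $z(\xi)$. The expected number of fixed points is then at least

$$E\exp\Big[\frac{\xi(z(\xi)-x)}\sigma-\frac{|z(\xi)-x|^2}{2\sigma^2}\Big]\ge\exp\Big(S_\sigma(Z)-\frac{2H}{\lambda\sigma^2}\Big).$$

The last step compares $z(\xi)$ with the points of $Z$ and uses (3.2).

For an upper bound, shift $a$ to $a'=a-4\lambda(z-c)$ and leave $\xi$ unchanged. The anchor survives this shift. Inequality (5.3) says exactly that $z$ is the unique maximizer over $z'\in B$ of

$$\lambda\sigma\,\xi z'-a'z'-2\lambda|z'-c|^2 .$$

With this rule, every fixed point gives a stable pair.

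Since $a(z-c)\ge-H-3\lambda D-\Lambda$, the exponent in (5.1) is at least $-4\lambda H-O(\lambda\Lambda)$. Finally, $\lambda\Lambda\lesssim1$ and $\lambda H\lesssim H/(\lambda\sigma^2)$. Lemma 5.1 gives the result. ∎

### 5.3 Absence of Narrow Peaks

The next lemma says that a set with large $S_\sigma$ cannot be concentrated in the middle of a short window.

**Lemma 5.5.** *Let $\Lambda\le\ell\sigma$ and $\sigma'=\sigma\sqrt{1+\ell^{-4}}$. With high probability there is no real $p$ for which*

$$Z=\{z\in Y:|az-p|\le5\Lambda\},\qquad Z'=\{z\in Z:|az-p|>\Lambda\}$$

*satisfy all of*

$$S_\sigma(Z)\ge\ell^{10},\qquad S_\sigma(Z')\le(1-\ell^{-1})S_\sigma(Z),\qquad S_{\sigma'}(Z)\le(1-\ell^{-6})S_\sigma(Z).$$

Proof: By a union bound we may fix $K=\lceil S_\sigma(Z)\rceil\le n$. Put $\kappa=\ell^{-2}$, $\kappa'=\sqrt2\kappa$ and $g=K/(5\ell^6)$.

For $y\in R^n$ let $c$ be the nearest point of $Z$. Write $y=c+\sigma\zeta$, $\delta=z-c$, and

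$$h(z)=\frac{\zeta\delta}\sigma-\frac{|\delta|^2}{2\sigma^2}\le0,\qquad\tilde h(z)=h(z)+\frac{\kappa'\xi\delta}\sigma\qquad(z\in Z).$$

Give $y$ the mass $\varphi_\sigma(y-c)\,dy$. The mass of a set of $y$ is the expected number of corresponding winners. The total mass is at least $e^{K-1}$. We discard three sets of $y$.

(i) *Some $z\in Z'$ has $h(z)\ge-K/(2\ell)$.* Since $e^{h(z)}=\varphi_\sigma(y-z)/\varphi_\sigma(y-c)$, this set has mass at most $e^{K-K/(2\ell)}$.

(ii) *Some $z\in Z$ has $h(z)/2+|\delta|^2/(8\sigma^2)>37K$.* The left side is the logarithm of the same density ratio at $(c+z)/2$. By Lemma 3.1(c), the mass is at most 1.

(iii) *$E_\xi\max_Z\tilde h\le g$.* Write $\sqrt2\xi=\xi_1+\xi_2$, with independent standard normal terms, and put $y'=y+\kappa\sigma\xi_1$. Let $F(y')$ consist of the $z\in Z$ for which $\log\varphi_\sigma(y'-z)$ is within $2g$ of its maximum.

For $y$ in the set (iii), we have $E_{\xi_2}\max\tilde h\le2g$ with probability at least $1/2$ over $\xi_1$. This implies $c\in F(y')$ and $W(F(y'))\le4g\sigma/\kappa$. Now use the identity

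$$\varphi_\sigma(y-c)\,\varphi_{\kappa\sigma}(y'-y)=\varphi_{\sigma'}(y'-c)\,\varphi_{\sigma\sqrt\alpha}\big(y-(1-\alpha)y'-\alpha c\big),\qquad\alpha=\frac{\kappa^2}{1+\kappa^2}.$$

On the right, maximize the first factor over $c\in Z$ and the second over $c\in F(y')$. For the $y'$ in question, McMullen's inequality bounds the integral of the second maximum over $y$ by $e^{4g}$. The mass of (iii) is thus at most

$$2e^{S_{\sigma'}(Z)+4g}\le2e^{K-g}.$$

Mass at least $e^{K-2}$ remains. Fix a remaining $y$, and put

$$N=\max_Z\big[\xi\delta/\sigma-|\delta|^2/(2\sigma^2)\big].$$

Then $Ee^N\le e^K$. Since (ii) fails,

$$\tilde h(z)\le74K-|\delta|^2/(8\sigma^2)+N.\tag{5.4}$$

The event $N>2K$ therefore contributes at most 1 to $E\max\tilde h$. Since (iii) fails, the event

$$N\le2K,\qquad\max\tilde h\ge g/2$$

has probability at least $(g/2-1)/(76K)\ge1/n$.

On this event, any $z$ with $\tilde h(z)\ge0$ has $|\delta|^2\le D:=608K\sigma^2$, by (5.4). Hence $\xi\delta/\sigma\le306K$, and $h(z)\ge-306\kappa'K>-K/(2\ell)$. Since (i) fails, both $z$ and $c$ lie outside $Z'$.

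Put $\beta=g\sigma/(48\kappa'\Lambda)$, and let $z$ maximize

$$h(z)+\kappa'(\xi-\beta a)\delta/\sigma\tag{5.5}$$

over $Z$. This function differs from $\tilde h$ by at most $g/8$. So $\tilde h(z)\ge g/4$, and consequently

$$|\delta|^2\le D,\qquad|a\delta|\le2\Lambda,\qquad\xi\delta\ge g\sigma/(4\kappa').$$

Apply Lemma 5.1 with the standard list for $(Y,\sigma,K)$, with $\lambda=\Lambda/D$, and with $\mu=\beta\lambda$. The rule maximizes (5.5), evaluated at $(a',\xi')$, over

$$\{z'\in Y:|a'(z'-c)|\le3\Lambda\}.$$

Because $\|\lambda\delta\|_1\le\Lambda$, this set contains $z$ and is contained in $Z$. For the same reason $c$ remains listed. The shift leaves (5.5) unchanged, so the pair is stable.

Its exponent is at least

$$\mu\xi\delta-\frac{\mu^2D}2-\frac{3\Lambda^2}D\ \ge\ \frac{g^2\sigma^2}{400\kappa'^2D}-1=\Omega(K/\ell^8)=\Omega(\ell^2).$$

The left side of (5.1) is thus at least $e^{K+\Omega(\ell^2)}$, while the right side is $e^{K+4\ell}$. This is a contradiction. ∎

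## 6. Local Properties of the Value Function

Let $G$ be the matrix formed by the row $f$ and the rows of $A$. With high probability, $\|\theta G\|_1\le n^2$ for every unit vector $\theta$. Also with high probability, the range of $f$ over $X$ is at most $MW$. This follows from Gaussian concentration, since the range has mean $2W$ and is $3W$-Lipschitz in $f$.

We use two tolerances, $\eta=n^{-C_1}$ and $\varrho=n^{-C_2}$. The constant $C_1$ is large compared with all exponents of $M$ below, and $C_2$ is large compared with $C_1$. The exponents of $M$ do not depend on these choices, because the resulting terms $O(\log n)$ are at most $\ell$ for large $n$.

The *tube* of a line in $R^{m+1}$ with unit direction $\theta$ is the set of $z\in X$ for which $Gz$ is within $\varrho$ of the line. Its *row* is $a=\theta G$. The tube depends only on the components of $G$ orthogonal to $\theta$. It is therefore independent of its row, and Section 5 applies to it.

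Fix a sufficiently fine net of $n^{O(1)}$ lines, whose directions include $(1,u)/|(1,u)|$ for $u\in U$. Any line then has a tube from the net which contains all points within $\varrho/2$ of it and none farther than $2\varrho$. The row of that tube measures position along the given line with error $O(\varrho)$.

We shall also apply Section 5 to $X$, to its intersections with balls through the lists constructed below, and to the sets $\{z\in X:Az\le\tilde b\}$ with row $f$ and $\tilde b$ on a grid of mesh $\eta$. Parameters are rounded to powers of two where necessary. Only $n^{O(1)}$ applications of Lemma 5.1 are involved, so with high probability they all hold. We work on this event from now on.

### 6.1 Local Convexity

For $p\in R^{m+1}$ write $S_\sigma(p)=S_\sigma(\{z\in X:Gz\le p\})$. Call $p$ $\sigma$-sparse if this set is. Let $\mathbf 1$ denote the vector of ones.

**Lemma 6.1.** *Let $\sigma\ge\eta$ be a power of two, and let $k\ge\ell^{11}$. Suppose $|p_1-p_2|\le\sigma$ and $S_\sigma(p_1),S_\sigma(p_2)\le k$. Then*

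$$S_\sigma(p-\eta\mathbf 1)\le e^5k$$

*for every $p$ on the segment from $p_1$ to $p_2$.*

Proof: Suppose the conclusion fails. Then $\sigma\le n$ by Lemma 3.1(b). Write $p_2=p_1+rd$ with $|d|=1$. The vector $d$ has entries of both signs, since otherwise $p\le p_1$ or $p\le p_2$. Hence $|d-t\mathbf 1|$ is bounded below by a positive constant for all real $t$.

We use a barrier function to locate a peak forbidden by Lemma 5.5. For $0<s<r$, $t>0$ and integers $i\ge0$, define

$$q(s,t)=p_1+sd-(t+\eta/2)\mathbf 1,\qquad\psi(s,t)=\frac t{\sqrt{s(r-s)}},\qquad\sigma^{(i)}=\sigma(1+\ell^{-4})^{i/2}.$$

Call $(s,t,i)$ *rich* if $S_{\sigma^{(i)}}(q(s,t))>k$. For a rich triple, neither $q\le p_1$ nor $q\le p_2$ holds. Thus $\eta/2\le s\le r-\eta/2$ and $t\le r$. Also $\sigma^{(i)}\le n$, so $i\le\ell^5$.

Put $\ell_1=\log(2n/\eta)=O(\log n)$. On rich triples consider

$$\Phi=\log\min\{S_{\sigma^{(i)}}(q(s,t)),\,e^5k\}+\frac i{\ell^5}+\frac{\log\psi(s,t)}{\ell_1}.$$

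Each of the last two terms is at most 1. The triple representing $p-\eta\mathbf 1$ has $\Phi\ge\log(e^5k)-1$.

Choose $(s_0,t_0,i)$ within $1/n$ of the supremum, and let $K_0$ be the minimum in its first term. The preceding bounds give $K_0\ge ek$ and $t_0\ge n^{-O(C_1)}$.

Let $t(s)=t_0+t'(s-s_0)$ be tangent to the level curve of $\psi$ at this point. Put $h=\min(s_0,r-s_0)/2$. The function $\chi(s)=\sqrt{s(r-s)}$ satisfies

$$\chi''/\chi=-r^2/(4s^2(r-s)^2).$$

For $|s-s_0|\le h$ we therefore have $|t(s)-t_0|\le t_0/4$ and $\psi(s,t(s))\ge\psi(s_0,t_0)$. If also $|s-s_0|\ge h/10$, the ratio of these values of $\psi$ is at least $1+\Omega(1)$.

By subadditivity, some set of points with $Gz\le q(s_0,t_0)$, whose image has diameter at most $\varrho/2$, has $S_{\sigma^{(i)}}\ge K_0-O(\log n)$. Let $x$ belong to it.

Take a tube through $Gx$ in direction $v=d-t'\mathbf 1$, and a power of two $\Lambda\in[h|v|/10,\,h|v|/5]$. Then $n^{-O(1)}\le\Lambda=O(\sigma)$. Form the sets $Z,Z'$ of Lemma 5.5 in this tube, centered at $ax$.

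Each $z\in Z$ satisfies

$$Gz\le q\big(s,\ t(s)-O(\varrho)\big),\qquad s=s_0+a(z-x)/|v| .$$

Rounding $s$ leaves $n^{O(1)}$ such upper bounds. The errors change $\log\psi$ by at most $1/n$. Each resulting triple, with index $i$ or $i+1$, either is not rich or is subject to the near maximality of $\Phi$. Subadditivity gives

$$S_{\sigma^{(i)}}(Z')\le(1-\Omega(1/\ell_1))K_0+O(\log n),$$

$$S_{\sigma^{(i+1)}}(Z)\le(1-\Omega(\ell^{-5}))K_0+O(\log n).$$

But $S_{\sigma^{(i)}}(Z)\ge K_0-O(\log n)$ and $K_0\ge\ell^{11}$. This contradicts Lemma 5.5. ∎

### 6.2 Regular Right Hand Sides

The next lemma is deterministic. It is the only source of exceptional right hand sides. Its proof is a one-dimensional variant of the Alexandrov–Bakelman–Pucci method (see Caffarelli and Cabré [4]).

Let $V$ be a nonincreasing step function on the line, with total variation at most $MW$. Consider the chords of its graph over intervals of length at most $\sigma$ which contain $b$. Let $H(b,\sigma)$ be the supremum of their heights above $V(b)$ at $b$.

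For $-2\le j\le J$, let $\lambda_j(b)$ be the least power of two that is at least

$$\max\Big\{\frac1{\sigma_J},\ \max_{j\le i\le J+1}\frac{H(b,\sigma_i)}{\sigma_i^2}\Big\}.\tag{6.1}$$

**Lemma 6.2.** *In any interval of length $R\ge W/M$, all $b$ outside a set of measure $O(R\log^3n/M)$ have the following properties.*

*(a) Every chord over an interval containing $b$ has slope in $[-M^3,0]$.*

*(b) For each $-2\le j\le J$ there are $b_j^-<b<b_j^+$, at distances from $b$ in $[\sigma_j/M,\sigma_j]$. The slopes $s_j^\pm$ of the chords joining them to $b$ satisfy*

$$|s_j^+-s_j^-|\lesssim\lambda_j(b)\sigma_j,\qquad|s_{j+1}^+-s_j^+|\lesssim\lambda_j(b)\sigma_j,$$

*the latter for $j<J$.*

Proof: By the usual interval covering argument, (a) fails on a set of measure at most $2MW/M^3\le2R/M$.

Fix $j$ and $\lambda$. Let $B$ be the set of points on the whole line which satisfy (a) and have $\lambda_j(b)=\lambda$. Property (a) gives $H(b,\sigma)\le M^3\sigma$, so only $O(\log n)$ values of $\lambda$ occur.

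Call $b\in B$ *interior* if, for each $j\le i\le J$, the set $B$ meets both $[b+\sigma_i/M,b+\sigma_i]$ and its reflection about $b$. The points which fail for a given $i$ and side have diameter at most $\sigma_i/M$ within any interval of length $\sigma_i$. Since $\sigma_i\le R$, their measure in our interval is at most $2R/M$.

For an interior $b$, choose such neighbors $y_i^\pm\in B$, and set $b_j^\pm=y_j^\pm$. Write $\mathrm{sl}$ for the slope of a chord. If $\sigma_i\le b'-b\le\sigma_{i+1}$, the chord from $b$ to $b'$ passes at most $\lambda\sigma_{i+1}^2$ above $V(y_i^+)$. Hence

$$\mathrm{sl}(b,b')\le\mathrm{sl}(b,y_i^+)+M^3\lambda\sigma_i .$$

Applying this successively gives

$$\mathrm{sl}(b,b')\le s_j^+(b)+2M^3\lambda(b'-b)\qquad(b'\ge b+\sigma_j).\tag{6.2}$$

For distances beyond $\sigma_{J+1}$, this follows instead from (a) and $\lambda\ge1/\sigma_J$. In the same way,

$$\mathrm{sl}(b',b)\ge s_j^-(b)-2M^3\lambda(b-b')\qquad(b'\le b-\sigma_j).\tag{6.3}$$

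Suppose our interval contains $N$ interior points, separated by at least $\sigma_j$, at which $s_j^--s_j^+>M^5\lambda\sigma_j$. Sum these differences, using (6.2) and (6.3) between consecutive points. The result is

$$NM^5\lambda\sigma_j\le M^3+4M^3\lambda R\le5M^3\lambda R .$$

Such points therefore have measure $O(R/M^2)$. Discard them, and the points which are not interior, for every $j$ and $\lambda$.

At each remaining point, $s_j^--s_j^+\lesssim\lambda_j\sigma_j$. The bound $H(b,\sigma_{j+1})\le\lambda_j\sigma_{j+1}^2$ gives the same estimate for $s_j^+-s_j^-$.

Finally, (6.2) and (6.3) bound $s_{j+1}^+-s_j^+$ and $s_j^--s_{j+1}^-$ above by $2M^4\lambda_j\sigma_j$. Together with $\lambda_{j+1}\le\lambda_j$, these estimates prove (b). ∎

Apply the lemma to $V(b)=\min\{v(b),\max_{z\in X}fz\}$ along each coordinate line. Call $b$ *regular* if its conclusions hold in all $m$ directions. By Fubini's theorem and the choice of $M$, all but a fraction $\varepsilon$ of each cube in Theorem 4.1 is regular.

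## 7. Multipliers for Each Scale of the Search

Fix a regular feasible $b$ and an optimal solution $x^*$. Let $\lambda_j$ be the largest of the $m$ numbers supplied by (6.1). It is nonincreasing in $j$, and $1/n\le\lambda_j\lesssim1/\sigma_j$.

Let $\bar u_j\in[0,M^3]^m$ have entries $-s_j^+$, and round it to $u_j\in U$. Put $\theta_j=(1,u_j)/|(1,u_j)|$. For $j>J$ put $\theta_j=\theta_J$ and $\lambda_j=1/\sigma_j$. Lemma 6.2 gives

$$|\theta_i-\theta_j|\lesssim\lambda_j\sigma_i\qquad(i\ge j).\tag{7.1}$$

**Lemma 7.1.** *For each $j\ge-2$ there are $\Lambda_j\approx\sigma_j$ and $h_j\approx\lambda_j\sigma_j^2$ such that*

$$P_j=\{z\in X:\ |G(z-x^*)|\le\Lambda_j,\ \ \theta_jG(z-x^*)\le h_j\}$$

*is $\sigma_j$-sparse.*

Proof: For $j\ge J$, the whole of $X$ is $\sigma_j$-sparse by Lemma 3.1(b). Let $j<J$, and choose a grid point $\tilde b$ with $b-2\eta\mathbf 1\le\tilde b\le b-\eta\mathbf 1$.

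We claim that, for some $i\ge j$ with $\lambda_j\sigma_i\lesssim1$, the point

$$\big(v(b)+\lambda_j\sigma_i^2/8,\ \tilde b\big)\tag{7.2}$$

is $\sigma_i$-sparse. If the maximum in (6.1) is its first term, take $i=J$.

Otherwise, for some $i$, a chord of length $\lesssim\sigma_i$ passes at least $\lambda_j\sigma_i^2/4$ above $V(b)$. Lower its endpoints by $\eta$ in the cost coordinate. Each resulting endpoint $p$ has $\{z:Gz\le p\}=\emptyset$. Lemma 6.1 proves the claim.

Put $H=\lambda_j\sigma_j^2/16$ and $Y=\{z\in X:Az\le\tilde b\}$. Let $Z=\{z\in Y:fz\le v(b)+H\}$. By (7.2), $Z$ is covered by $\exp(M^{O(1)})$ balls $B(x,D)$ with $x\in Z$ and $D\approx\sigma_i^2$.

By (7.2) and Lemma 5.2, each center is $(D,\Lambda)$-anchored for the row $f$, with $\Lambda\approx\lambda_j\sigma_i^2$. Also $f(z-x)\ge-H$ throughout $Y$. Apply Lemma 5.4 with $\lambda_1=0$ and $\sigma=\sigma_j$, and sum over the balls. It follows that

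$$q_0=(v(b)+H,\ \tilde b)$$

is $\sigma_j$-sparse.

The $2m$ points $(V(b_j^\pm)-\eta,\,b_j^\pm)$, two for each coordinate direction, are also sparse. They lie within distance $\lesssim\sigma_j$ of $q_0$. Apply Lemma 6.1 at most $2m$ times. Every point of the convex hull of these $2m+1$ points is $\sigma_j$-sparse after subtraction of $2m\eta\mathbf 1$.

Put $p^*=(v(b),b)$ and $\phi(p)=(1,\bar u_j)(p-p^*)$. Up to negligible errors, $\phi(q_0)=H$. At the other $2m$ points $|\phi|\lesssim H$, by Lemma 6.2(b). Those points surround $b$ along the axes, at distances at least $\sigma_j/M$.

Consider convex combinations that give them weights at most $M^{-C}$, for a large $C$. These combinations have $\phi\ge3H/4$, and their last $m$ coordinates cover a ball of radius $\approx\sigma_j$ about $b$. By monotonicity, every $p$ with $\phi(p)\le H/2$ in some ball of radius $\approx\sigma_j$ about $p^*$ is $\sigma_j$-sparse.

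Since $Gx^*\le p^*$, we have $Gz\le p^*+G(z-x^*)$. Round the right side upward to a grid of mesh $\eta$. For suitable $\Lambda_j$ and $h_j$, this covers $P_j$ by $n^{O(1)}$ sparse sets. ∎

Apply Lemma 5.3 to a tube directed from $Gx^*$ to $Gz$. If $\theta_jG(z-x^*)\le0$, its window $[-\eta,\Lambda_j/2]$ lies in $P_j$. Therefore

$$\theta_jG(z-x^*)\le0\quad\Longrightarrow\quad|G(z-x^*)|\lesssim\frac{\max(|z-x^*|^2,\sigma_j^2)}{\sigma_j}.\tag{7.3}$$

We next choose the penalty in (4.1). A point which forces this penalty to be large will itself provide an anchor.

**Lemma 7.2.** *Let $j\le J$ and $a=\theta_jG$. There are a power of two $\lambda\ge\lambda_j$ satisfying (4.1), an index $i\ge j$, a point $x'\in X$, and a power of two $\Lambda$ such that*

$$ax'\le ax^*,\qquad|x'-x^*|\le\sigma_i,\qquad\Lambda\approx\lambda\sigma_i^2\lesssim\sigma_i,$$

*and $\{z\in X:|G(z-x')|\le5\Lambda\}$ is $\sigma_i$-sparse.*

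Proof: Let $\lambda$ be the least power of two which satisfies (4.1) and is at least $M^C\lambda_j$. The integer $C$ is chosen below.

Case one: $\lambda=M^C\lambda_j$. Take $i=j$ and $x'=x^*$, and apply Lemma 7.1.

Case two: $\lambda>M^C\lambda_j$. Then some $x'=x^*+\delta$ has

$$g:=-a\delta>\lambda T/2,\qquad T=\max(|\delta|^2,\sigma_j^2).$$

Let $l$ be the first index with $\sigma_l^2\ge T$. If $j\le q<l$ and $\theta_qG\delta\le0$, then (7.3) gives $|G\delta|\lesssim T/\sigma_q$. By (7.1),

$$|(\theta_{q+1}-\theta_j)G\delta|\lesssim\lambda_jT .$$

The exponent here is independent of $q$ and $C$. For large $C$ we obtain $\theta_{q+1}G\delta\le0$. By induction and (7.3), $|G\delta|\lesssim\sigma_l$.

Choose $i=l+O(1)$ so that $|G\delta|\le\Lambda_i/2$. This choice is independent of $C$. Again $|(\theta_i-\theta_j)G\delta|\lesssim\lambda_jT$, so for large $C$ we have $\theta_iG\delta\le-g/2$.

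Since $g\le|G\delta|$, every $z$ with $|G(z-x')|\le g/2$ lies in $P_i$. Take $\Lambda\in[g/20,g/10]$. The remaining claims follow from $g\approx\lambda T$ and $T\approx\sigma_i^2$. ∎

Proof of Theorem 4.1: Take $u=u_j$ and the data of Lemma 7.2. Then $\lambda\lesssim1/\sigma_i\le1/\sigma_j$, and only (4.2) remains. Put $D_2=\Lambda/(8\lambda)\approx\sigma_i^2$. Choose a power of two $D_1\approx\sigma_i^2$ with $D_1\ge6D_2+\sigma_i^2$.

Apply Lemma 5.2 to a tube through $Gx'$ in direction $\theta_j$. It shows that $x'$ is $(D_2,\Lambda)$-anchored by a list $\mathcal C_1$ of weight $\lesssim1$. Hence $x^*$ is $(D,\Lambda)$-anchored by the same list for every $D\ge D_1$.

*Large $T$.* For a power of two $D\ge D_1$, let

$$F(D)=\{z\in X\cap B(x^*,D):a(z-x^*)\le3\lambda D\}.$$

Apply Lemma 5.4 with $Y=X$, $\lambda_1=0$, $H=3\lambda D$ and $\sigma=D/\sigma_i$. Its lower bound on $\rho$ follows from (4.1), and its conditions on the scales follow from $\Lambda\lesssim\sigma_i$. We obtain

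$$S_{D/\sigma_i}(F(D))\lesssim1+\lambda\sigma_i^2/\Lambda\lesssim1.\tag{7.4}$$

By Lemma 3.1(b), $W(F(D))\lesssim D/\sigma_i$. Since $D_1\approx D_2$, this proves (4.2) for $T\ge D_2$. Only polynomially bounded $T$ need be considered, because $W\le n$.

*Small $T$.* We first construct a closer anchor. For $c\in B(x^*,D_1)$, the window

$$\{z\in X\cap B(c,D_1):|a(z-x^*)|\le4\Lambda\}$$

lies in $F(2D_1)$, since $4\Lambda\le6\lambda D_1$. By (7.4) it is $\sigma_i$-sparse.

For every $c\in\{0,1\}^n$, let $\mathcal C^c$ be the list of Lemma 5.2 for the set $X\cap B(c,D_1)$, with parameters $\sigma_i$, $D_2$ and $\Lambda_\pm=\Lambda$. Using independent $\zeta_1,\zeta_2$, define

$$\mathcal C_2(a,\zeta_1,\zeta_2)=\bigcup_{c\in\mathcal C_1(a,\zeta_1)}\mathcal C^c(a,\zeta_2).$$

Weights add, so $\mathcal C_2$ has weight $\lesssim1$. Each of the two applications of Lemma 5.2 succeeds with probability at least $1/2$. Both anchors survive every shift with $\|s\|_1\le\Lambda$ and $\|s\|_\infty\le\Lambda/D_2$. Thus $x^*$ is $(D_2,\Lambda)$-anchored by $\mathcal C_2$.

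For $\sigma_j^2\le T\le D_2$, apply Lemma 5.4 with this list and with

$$Y=X,\qquad D=D_2,\qquad\lambda_1=\lambda,\qquad\sigma=\sigma_j,\qquad H=2\lambda T .$$

By (4.1), $\rho\ge-\lambda\sigma_j^2$ on $X$. On the set in (4.2) we have $\rho\le H$. That set therefore has $S_{\sigma_j}\lesssim T/\sigma_j^2$, and Lemma 3.1(b) gives (4.2). ∎

Three questions are left open: whether polynomially many calls suffice, whether the exceptional right hand sides can be removed, and whether optimality can be certified within the same bound. The last would be needed for a corresponding theorem about the branch and bound method of [9].
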